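\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Vb}{\boldsymbol{\mathcal{V}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Smart broadcasting: How often do you need to look?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcaster wants her posts to stay among the $k$ newest stories in her followers' feeds. Karimi et al.\ proved that this ``visibility'' is concave in the intensity of a Poisson broadcaster, so the best Poisson strategy solves a convex program. But she could also watch the feeds and react to them. How much would she gain?
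In this paper, we give a concave formula whose maximum is the optimum over \emph{all} strategies, for feeds with an arbitrary law. For time-varying Poisson feeds, we then determine the worst-case value of feedback exactly. A broadcaster who logs in $\beta$ times per post in her budget, on a timetable drawn in advance, can secure a fraction $\beta(1-e^{-1/\beta})$ of the visibility of any strategy that watches continuously, with all followers at once. Without ever looking she secures $1-1/e$, and with a Poisson strategy $1/2$. Each constant is the best possible for every $k$. As a consequence, we obtain a polynomial-time approximation scheme for the optimal feedback strategy, for any number of followers and any nondecreasing concave utility.
\end{abstract}

\section{Introduction}

A post in a social network starts to sink as soon as it is published. Each story from another account pushes it down, at a speed that varies across followers and over the day. A broadcaster who can afford only a few posts must therefore decide \emph{when to post}. Karimi et al.~\cite{karimi} measured her success by her \emph{visibility}, the expected time during which one of her posts is among the $k$ newest stories of a feed. Their main theorem states that, when the broadcaster and the feeds are inhomogeneous Poisson processes, visibility is concave in her intensity. This gives an efficient way to find the best Poisson strategy.

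However, a Poisson broadcaster forgets when she last posted, and she does not notice when her post is buried. Karimi et al.\ expected history dependent processes to do better and left them for future work. Later methods do react to the feeds~\cite{redqueen,steering,upadhyay}, but they have no approximation guarantee for top-$k$ visibility. The obstacle is that the state of the control problem includes the broadcaster's rank in each of her $n$ followers' feeds, which takes up to $(k+1)^n$ relevant values.

In this paper, we replace optimality among Poisson strategies by guarantees against \emph{every} strategy that does not see the future. More specifically:
\begin{itemize}
\item[I.] We extend the concavity theorem to all strategies and all feed laws, Hawkes processes included. The resulting convex program is exact, and its solutions are rounded online without loss (Theorem~\ref{thm:concave}).
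\item[II.] Our main result is the sharp trade-off between visibility and how often the broadcaster looks at Poisson feeds. With $\beta$ prescheduled sessions per post in her budget, she retains a fraction
\[
\rho_\beta:=\beta\,(1-e^{-1/\beta})
\]
of the optimum. Thus one, two and ten sessions per post secure $63\%$, $78\%$ and $95\%$, whatever the network and its daily patterns. For the Poisson strategies of~\cite{karimi} the fraction is $50\%$. None of these constants can be improved, for any $k$ (Theorems~\ref{thm:main} and~\ref{thm:tight}).
\item[III.] We use this trade-off to compute, for Poisson feeds and any fixed $\eps>0$, a strategy within a factor $1-\eps$ of the best feedback strategy in polynomial time. The best strategy that never looks can be approximated in time polynomial in $1/\eps$ as well (Theorem~\ref{thm:alg}).
\end{itemize}

\xhdr{Related work}
The when-to-post problem is due to Spasojevic et al.~\cite{spasojevic}, and our model and objectives are those of~\cite{karimi}. The closest later work is \textsc{RedQueen}~\cite{redqueen,steering}, a feedback rule derived from a quadratic penalty on ranks and on the posting intensity. Its authors name the top-$k$ objective as a challenge for future work, and Theorem~\ref{thm:alg} meets it for Poisson feeds. Upadhyay et al.~\cite{upadhyay} treat more general feeds by reinforcement learning, without a bound on the distance to the optimum.

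For one follower, constant rates and $k=1$, visibility is the freshness of a cached web page. In that setting, Cho and Garcia-Molina~\cite{cho} computed the freshness of periodic and of Poisson polling; see also~\cite{azar}. Their two expressions are our $\rho_\beta$ and $\beta/(1+\beta)$. What we prove is that, relative to the optimal feedback strategy, no network, no time variation and no value of $k$ is worse than their example.

Adaptivity gaps have been studied widely in stochastic submodular optimization. Asadpour and Nazerzadeh~\cite{asadpour} proved a gap of $e/(e-1)$ for independent items that are observed once selected, and~\cite{esfandiari,ghuge} study a limited number of rounds. Our setting differs because different posts are buried by the same stories, and the benchmark observes these stories whether or not it posts. Approximation schemes that avoid large state spaces are known for a single stopping decision~\cite{chen} and, with additive errors, for packing and multistage convex programs~\cite{cetin,zhang}. Ours has a multiplicative error, and its small depth of nested simulation comes from the trade-off in~II.

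Finally, we use several classical tools: systematic sampling~\cite{madow}, which is also a standard online rounding method~\cite{buchbinder}, the monotonicity argument behind control-limit replacement rules~\cite{derman}, nested simulation~\cite{broadie,kearns}, and online gradient descent~\cite{zinkevich}.

\section{Background on Feeds and Strategies}

\xhdr{Feeds}
We fix a time window $[0,T]$ and a broadcaster with followers $v=1,\dots,n$. Let $M_v(u,t]$ be the number of stories that $v$ receives from other accounts during $(u,t]$. We call $(M_1,\dots,M_n)$ the \emph{feeds}. Their joint law is known and, as in~\cite{karimi,redqueen}, the broadcaster does not influence them.

The feeds are \emph{Poisson} if there are finitely many independent Poisson \emph{sources}, with bounded deterministic intensities, and each $M_v$ is the sum of some of them. We then write $\mu_v(t)$ for the intensity of $M_v$. This is the model of~\cite{karimi}. Followers may share sources, so their feeds can be dependent, but the vector of feeds has independent increments.

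\xhdr{Strategies}
A \emph{strategy} is a nondecreasing, right-continuous, integer-valued process $N$ with $N(0^-)=0$, such that $N(t)$ is a measurable function of the feeds up to time $t$ and of an independent random seed. It counts the broadcaster's posts, and $N(I)$ is the number of posts in an interval $I$. Its \emph{cost} is $c(N)=\EE[N(T)]<\infty$. A random mixture of strategies is again a strategy. We distinguish four classes, each contained in the previous one:
\begin{itemize}
\item A \emph{session} strategy posts only at session times $\sigma_1<\sigma_2<\cdots$ in $[0,T]$. The time $\sigma_1$ is determined by the seed, and $\sigma_{i+1}$ by the seed and the feeds up to $\sigma_i$. The value $\infty$ means that there is no further session. In words, the broadcaster logs in, reads what has happened, may post, and decides when to return.
\item A \emph{timetabled} strategy is a session strategy whose session times depend on the seed alone.
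\item A \emph{blind} strategy depends on the seed alone. Its sessions are its posting times.
\item A \emph{Poisson} strategy is a blind strategy that is a Poisson process with a deterministic intensity.
\end{itemize}

\section{From Plans to Visibility}

In this section, we recall the definition of visibility and derive a concave formula that covers all strategies. The law of the feeds is arbitrary.

\xhdr{Definition of visibility}
Feeds are sorted with the newest story first, and a post goes above a story that arrives at the same instant. Thus the broadcaster is in the top $k$ of follower $v$ at time $t$ exactly when she has posted in the random interval
\[
I_v(t):=\{u\in[0,t] : M_v(u,t]<k\}.
\]
Given deterministic significance functions $0\le s_v(t)\le 1$, her visibility is
\begin{equation}
\Vcal_v(N):=\int_0^T s_v(t)\,f_v^N(t)\,dt,\qquad f_v^N(t):=\PP\{N(I_v(t))\ge1\}.
\end{equation}
We write $\Vb(N)=(\Vcal_v(N))_{v}$ and compare vectors coordinatewise.

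\xhdr{Computation of visibility}
A \emph{plan} is a nondecreasing, right-continuous, real-valued process $\Lambda$ with $\Lambda(0^-)=0$ and $\EE[\Lambda(T)]<\infty$, such that $\Lambda(t)$ is determined by the feeds up to time $t$. Plans form a convex set. Define
\begin{equation}\label{eq:phi}
\Phi_v(\Lambda):=\int_0^T s_v(t)\,\EE\big[\min\{1,\Lambda(I_v(t))\}\big]\,dt .
\end{equation}
The following theorem (proven in Appendix~\ref{app:concave}) shows that nothing is lost by optimizing plans instead of strategies.

\begin{theorem}\label{thm:concave}
For any law of the feeds, $\Phi_v$ is concave, and:
\begin{itemize}
\item[(i)] For any strategy $N$, its average $\Lambda$ over the seed is a plan with $\EE[\Lambda(T)]=c(N)$ and $\Phi_v(\Lambda)\ge\Vcal_v(N)$ for all $v$.
\item[(ii)] For any plan $\Lambda$ and a seed $\xi$ uniform on $[0,1)$, the strategy $N(t)=\lfloor\Lambda(t)+\xi\rfloor$ has cost $\EE[\Lambda(T)]$, posts at most $\lceil\Lambda(T)\rceil$ times, and has $\Vcal_v(N)=\Phi_v(\Lambda)$ for all $v$.
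\end{itemize}
In both directions, blind strategies correspond to deterministic plans.
\end{theorem}

For comparison, a Poisson strategy with cumulative intensity $\Lambda$ has
\begin{equation}\label{eq:poisson}
f_v^N(t)=\EE\big[1-e^{-\Lambda(I_v(t))}\big].
\end{equation}
For Poisson feeds, this is the formula of~\cite{karimi} after an integration by parts. Since $1-e^{-x}<\min\{1,x\}$ for $x>0$, Theorem~\ref{thm:concave} strictly improves every Poisson strategy at equal cost, for each follower with positive visibility.

\xhdr{Slot strategies}
Given an integer $H$, let $\delta=T/H$ and $t_i=i\delta$. A \emph{slot strategy} posts only at the slots $t_0,\dots,t_{H-1}$, and at most once at each. We will repeatedly use the following fact:
\begin{equation}\label{eq:delay}
\text{postponing each post of $N$ by at most $\delta$ lowers each $\Vcal_v$ by at most $\delta\,c(N)$.}
\end{equation}
Here, posts pushed to $T$ or beyond are dropped. Indeed, unless $t$ lies within $\delta$ after an original post, the last original post before $t$ has its postponed copy before $t$ too, and the copy is at least as recent. In particular, rounding up and merging simultaneous posts turns any strategy into a slot strategy, with a loss that vanishes as $H\to\infty$.

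\section{On the Value of Feedback}\label{sec:feedback}

We now compare restricted strategies with unrestricted ones. The following two theorems, proven in Appendices~\ref{app:main} and~\ref{app:tight}, are our main result.

\begin{theorem}\label{thm:main}
Let the feeds be Poisson, let $\beta,C,\eta>0$, and let $N$ be any strategy with $c(N)\le C$.
\begin{itemize}
\item[(i)] There is a timetabled strategy $N'$, with cost at most $C$ and at most $\beta C$ sessions in expectation, such that
\[
\Vcal_v(N')\ge\beta\,(1-e^{-1/\beta})\,\Vcal_v(N)-\eta\qquad\text{for all }v.
\]
Posting at every session of $N'$ gives a blind strategy of cost at most $\beta C$ with the same guarantee.
\item[(ii)] There is a Poisson strategy $N''$, with a piecewise constant intensity and cost at most $\beta C$, such that
\[
\Vcal_v(N'')\ge\frac{\beta}{1+\beta}\,\Vcal_v(N)-\eta\qquad\text{for all }v.
\]
\end{itemize}
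\end{theorem}

\begin{theorem}\label{thm:tight}
For every $k\ge1$ and $\beta,\eta>0$, there are Poisson feeds with piecewise constant intensities and significances, and a strategy $N$ of some cost $C$ with $\sum_v\Vcal_v(N)>0$, such that:
\begin{itemize}
\item[(i)] Every session strategy $N'$ with at most $\beta C$ sessions in expectation, whatever its cost, has $\sum_v\Vcal_v(N')\le(\rho_\beta+\eta)\sum_v\Vcal_v(N)$.
\item[(ii)] Every Poisson strategy $N''$ of cost at most $\beta C$ has $\sum_v\Vcal_v(N'')\le(\frac{\beta}{1+\beta}+\eta)\sum_v\Vcal_v(N)$.
\end{itemize}
\end{theorem}

Since $\rho_\beta=1-\frac1{2\beta}+O(\beta^{-2})$, asymptotically $1/(2\eps)$ sessions per post are necessary and sufficient to guarantee a loss of at most a fraction $\eps$. The difficulty in Theorem~\ref{thm:main}(i) is that, for $\beta>1$, the broadcaster gets more sessions but no more posts. Moreover, feeds and significances may change much faster than she logs in, so Eq.~\ref{eq:delay} is of no use on the scale of a session. The rest of this section describes the three steps of the construction, for Poisson feeds.

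\xhdr{Monotone renewal strategies}
First, we isolate the structure of optimal strategies. The index $-1$ will stand for ``no post yet'' and the index $H$ for ``no further post''.

\begin{definition}\label{def:renewal}
A \emph{monotone renewal strategy} is a slot strategy given by random indices
\[
\tau_{-1}\le\tau_0\le\dots\le\tau_{H-1}\quad\text{(almost surely)},\qquad i<\tau_i\le H,
\]
where $\tau_{-1}$ is deterministic and, for $i\ge0$, the event $\{\tau_i=j\}$ is determined by the feeds in $(t_i,t_j]$. Its first post is at slot $\tau_{-1}$, and after a post at slot $i$ its next post is at slot $\tau_i$.
\end{definition}

Such a strategy forgets the past whenever it posts, and a more recent post never makes it post sooner. The next lemma is proven in Appendix~\ref{app:renewal}.

\begin{lemma}\label{lem:renewal}
For all weights $\wb\ge0$ and every price $q\ge0$, some monotone renewal strategy maximizes $\wb\cdot\Vb(N)-q\,c(N)$ over all slot strategies.
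\end{lemma}

\xhdr{The budget axis}
Second, we measure time by the expected number of posts spent. Fix a monotone renewal strategy $N$. Let $X_i$ indicate a post at slot $i$, and put
\[
\lambda_i=\EE[X_i],\qquad L_i=\sum_{j<i}\lambda_j,\qquad J_i=(L_i,L_{i+1}],\qquad L=L_H=c(N).
\]
Draw a mark $\zeta_i$ uniformly from each $J_i$, with $\zeta_i=L_i$ if $\lambda_i=0$ and $\zeta_H=\infty$. Also draw a Poisson process $\Pcal_0$ of rate one on $(-\infty,0]$, whose only role is to remove a boundary effect. These draws are independent of each other and of the feeds. The point process
\[
\Pcal:=\Pcal_0\cup\{\zeta_i: X_i=1\}
\]
has mean density one on $(-\infty,L]$. The next lemma (proven in Appendix~\ref{app:void}) shows that its gaps, explored backwards, end at least as fast as those of a Poisson process, even given the later feeds. Let $\Gcal_i$ be the $\sigma$-field generated by the feeds in $(t_i,T]$.

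\begin{lemma}\label{lem:void}
Let $0\le x\le a\le L$ and $z\ge0$. Let $E$ be an event determined by the feeds, with $E\in\Gcal_i$ for every slot $i$ such that $L_i<x$. Then
\[
\PP\{E,\ \Pcal\cap(x-z,a]=\emptyset\}\le e^{-z}\,\PP\{E,\ \Pcal\cap(x,a]=\emptyset\}.
\]
\end{lemma}

\xhdr{Timetabling}
Third, we place the sessions on a randomly shifted grid on the budget axis, and move each point of $\Pcal$ forward to the next grid point. Algorithm~\ref{alg:timetable} gives the details. It does not use the future because, for $a\in J_i$, the set $\Pcal\cap(-\infty,a]$ involves only the decisions of $N$ up to slot $i$.

\begin{algorithm}[t]
\caption{Timetabling a monotone renewal strategy $N$}\label{alg:timetable}
Set $h=1/\beta$. Draw the marks, $\Pcal_0$, and an independent $\theta$ uniform on $[0,h)$\;
\For{each grid point $a\in(\theta+h\mathbb{Z})\cap(0,L]$, in increasing order}{
Hold a session at the slot $t_i$ for which $a\in J_i$\;
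Replay $N$ on the feeds up to $t_i$\;
Post if $\Pcal\cap(a-h,a]\neq\emptyset$, unless a post was already made at $t_i$\;
}
\end{algorithm}

A postponed post is missing for a while, but it also lasts longer. The key lemma, proven in Appendix~\ref{app:timetable}, uses Lemma~\ref{lem:void} to balance these two effects.

\begin{lemma}\label{lem:timetable}
The strategy $N'$ of Algorithm~\ref{alg:timetable} has cost at most $c(N)$, holds at most $\beta\,c(N)$ sessions in expectation, and satisfies $f_v^{N'}(t)\ge\rho_\beta f_v^N(t)$ for every $v$ and every $t\in[0,T)$.
\end{lemma}

\xhdr{Beyond Poisson feeds}
Unlike Theorem~\ref{thm:concave}, Theorem~\ref{thm:main} needs an assumption on the feeds. Take $T=1$, $s_1\equiv1$ and a single feed that is silent with a small probability $C$, and otherwise Poisson with a rate that we let tend to infinity. Posting at time $1/2$ if nothing has arrived has limiting cost $C$ and visibility $C/2$. A strategy with $\beta C$ expected sessions logs in at all with probability at most $\beta C$, independently of the feed, so its visibility is at most $\beta C^2+o(1)$.

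\section{Convex Visibility Shaping over All Strategies}

A \emph{utility} is a continuous, nondecreasing, concave function $U$ on $[0,\infty)^n$ with $U(0)\ge0$. This includes the two tasks of~\cite{karimi}: average visibility maximization, where $U$ is the sum of the coordinates, and minimax visibility maximization, where it is the sum of a given number of smallest coordinates.

For a budget $C>0$, let $\OPT$ be the supremum of $U(\Vb(N))$ over all strategies with $c(N)\le C$. Define $\OPT_{\rm blind}$ and $\OPT_{\rm Poisson}$ by restricting the class. Define $\OPT_\beta$ by restricting to session strategies with at most $\beta C$ expected sessions. The program of~\cite{karimi} has value $\OPT_{\rm Poisson}$.

\begin{corollary}\label{cor:shaping}
For any law of the feeds, $\OPT$ is the value of the convex program
\begin{equation}\label{eq:program}
\mbox{\rm maximize}_{\text{\rm\ plans }\Lambda}\quad U(\Phi_1(\Lambda),\dots,\Phi_n(\Lambda))\qquad\mbox{\rm subject to}\quad\EE[\Lambda(T)]\le C,
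\end{equation}
and $\OPT_{\rm blind}$ is its value over deterministic plans. For Poisson feeds,
\[
\OPT_{\rm Poisson}\ge\tfrac12\,\OPT,\qquad \OPT_{\rm blind}\ge(1-\tfrac1e)\,\OPT,\qquad \OPT_\beta\ge\rho_\beta\,\OPT .
\]
All three constants are the best possible for every $k$, already for average visibility maximization.
\end{corollary}

The first claim is Theorem~\ref{thm:concave}. The inequalities follow from Theorem~\ref{thm:main}, the continuity of $U$, and $U(\rho\yb)\ge\rho U(\yb)$ for $\rho\in[0,1]$. Their sharpness is Theorem~\ref{thm:tight}.

\section{Polynomial-Time Algorithms}

In this section the feeds are Poisson and $T=1$. As in~\cite{karimi}, intensities and significances are constant on pieces of equal length. Let $Z\ge2$ bound the following quantities: $n$, $k$, the numbers of sources and pieces, the expected total number of stories of the sources, $C$, $1/C$, and $1/\max_t s_v(t)$ for each $v$. Real arithmetic, exponentials, logarithms and uniform random numbers take unit time. The utility is given by an oracle for its values and supergradients at points with positive coordinates. The random choices of an algorithm are part of the seed of the strategy that it implements. The following theorem is proven in Appendix~\ref{app:alg}.

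\begin{theorem}\label{thm:alg}
For every utility $U$ and every $\eps\in(0,1/3)$:
\begin{itemize}
\item[(i)] A blind strategy with cost at most $C$, never more than $\lceil C\rceil$ posts, and utility at least $(1-\eps)\OPT_{\rm blind}$ can be computed in time polynomial in $Z$ and $1/\eps$.
\item[(ii)] A strategy with cost at most $C$ and utility at least $(1-\eps)\OPT$ can be computed and executed in expected time $(Z/\eps)^{O(\eps^{-1}\log(1/\eps))}$.
\end{itemize}
\end{theorem}

\xhdr{Blind strategies}
Let $Q(x)=e^{-x}\sum_{j<k}x^j/j!$, so that $\PP\{u\in I_v(t)\}=Q(\int_u^t\mu_v)$ for $0\le u\le t$. Consider a deterministic plan with mass $x_i$ at slot $i$. Conditioning on the first slot in $I_v(t)$ turns Eq.~\ref{eq:phi} into
\begin{equation}\label{eq:finite}
\Phi_v=\sum_{0\le i\le j<H}a^v_{ij}\min\{1,x_i+\dots+x_j\},
\end{equation}
where
\[
a^v_{ij}=\int_{t_j}^{t_{j+1}}s_v(t)\Big[Q\Big(\int_{t_i}^t\mu_v\Big)-Q\Big(\int_{t_{i-1}}^t\mu_v\Big)\Big]dt\ \ge 0
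\]
and the second term is omitted for $i=0$. Program~\ref{eq:program} is then finite dimensional, and projected supergradient ascent solves it. For the average and minimax tasks it is a linear program.

\xhdr{Feedback strategies}
By Lemmas~\ref{lem:void} and~\ref{lem:timetable}, little is lost if, after each post, the broadcaster commits to a list of $O(\eps^{-1}\log(1/\eps))$ candidate slots for the next one. We can enumerate these lists. For each list, the choice of a candidate is a stopping problem with few stages, which nested simulation solves without enumerating ranks. This approximately maximizes $\wb\cdot\Vb(N)-q\,c(N)$, and an outer gradient loop adjusts $\wb$ and $q$ to the utility and the budget.

\section{Conclusions}

In this paper, we extended convex visibility shaping from Poisson broadcasters to all strategies. For Poisson feeds, we found the exact worst-case loss from posting as a Poisson process, from never looking at the feeds, and from looking only $\beta$ times per post. The last bound led to an approximation scheme for the optimal feedback strategy.

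Several questions remain open. Our results are theoretical, and the exponent in Theorem~\ref{thm:alg}(ii) is too large for practical use. The blind strategy of Theorem~\ref{thm:alg}(i) is therefore the natural one to test on data. Program~\ref{eq:program} is exact for Hawkes feeds, but we give neither a ratio nor an efficient algorithm for them. Finally, our proofs rely on $I_v(t)$ being an interval, which may fail when a platform ranks stories by other criteria than age.

\appendix

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

The interval $I_v(t)$ does not depend on the plan, so $\Lambda(I_v(t))$ is linear in $\Lambda$ and $\Phi_v$ is concave.

For (i), the seed is independent of the feeds, so $\Lambda(t)$ is determined by the feeds up to $t$. It is nondecreasing, and almost surely right-continuous by dominated convergence. Given the feeds, $I=I_v(t)$ is a fixed interval. By Markov's inequality, $N(I)\ge1$ then has probability at most $\min\{1,\Lambda(I)\}$.

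For (ii), we have $\EE\lfloor x+\xi\rfloor=x$ for every real $x$. Hence, given the feeds, $N(I)$ has mean $\Lambda(I)$ for each interval $I$. Moreover, it equals either $\lfloor\Lambda(I)\rfloor$ or $\lceil\Lambda(I)\rceil$. It is therefore positive with probability exactly $\min\{1,\Lambda(I)\}$. The claims follow by taking $I=I_v(t)$ and $I=[0,T]$. \qed

\section{Proof of Lemma~\ref{lem:renewal}}\label{app:renewal}

If the last post is at slot $\ell\le j$, the reward collected during $[t_j,t_{j+1})$ is
\begin{equation}\label{eq:reward}
r_j(\ell)=\int_{t_j}^{t_{j+1}}\sum_v w_v\,s_v(t)\,\II[M_v(t_\ell,t]<k]\,dt,\qquad r_j(-1)=0 .
\end{equation}
It is nondecreasing in $\ell$. The Bellman equations are $S_H(\ell)=0$ and, for $0\le j<H$,
\begin{align*}
W_j(\ell)&=\EE\big[r_j(\ell)+S_{j+1}(\ell)\mid\text{feeds up to }t_j\big]&&(-1\le\ell\le j),\\
S_j(\ell)&=\max\{W_j(\ell),\,W_j(j)-q\}&&(-1\le\ell<j).
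\end{align*}
By finite-horizon dynamic programming, it is optimal to post at slot $j$, when the last post is at slot $\ell$, exactly if $W_j(\ell)<W_j(j)-q$.

Backward induction on $j$ and independence of increments give three facts. First, $W_j(-1)$, $S_j(-1)$ and $W_j(j)$ are constants. Second, for $\ell\ge0$, both $W_j(\ell)$ and $S_j(\ell)$ are determined by the feeds in $(t_\ell,t_j]$. Third, both are almost surely nondecreasing in $\ell$. Define
\[
\tau_\ell=\min\big(\{j:\ \ell<j<H,\ W_j(\ell)<W_j(j)-q\}\cup\{H\}\big).
\]
These indices describe the optimal strategy, and the first two facts give the measurability required by Definition~\ref{def:renewal}. If $\ell<\ell'$ and $\tau_{\ell'}=j<H$, the third fact gives $W_j(\ell)\le W_j(\ell')<W_j(j)-q$. Hence $\tau_\ell\le\tau_{\ell'}$. \qed

\section{Proof of Lemma~\ref{lem:void}}\label{app:void}

Let $Y$ be the largest point of $\Pcal\cap(-\infty,a]$. For $u\le x$, put
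\[
F(u)=\PP\{E,\ Y\le u\}=\PP\{E,\ \Pcal\cap(u,a]=\emptyset\}.
\]
It suffices to show that $F$ is absolutely continuous with $F'\ge F$ almost everywhere, since $e^{-u}F(u)$ is then nondecreasing. For $u\le0$ we have $F(u)=e^uF(0)$, because $\Pcal_0$ is an independent Poisson process.

Now take a slot $i$ with $\lambda_i>0$ and $L_i<x$, and an interval $D\subseteq J_i\cap(0,x]$. The marks are nondecreasing in their index, so almost surely
\[
\{Y\in D\}=\{X_i=1,\ \zeta_i\in D,\ \zeta_{\tau_i}>a\}.
\]
The variable $X_i$ is determined by the feeds up to $t_i$. The event $E\cap\{\zeta_{\tau_i}>a\}$ is determined by $\Gcal_i$ and the marks of later slots. Thus $X_i$, $\zeta_i$ and this event are independent, and
\[
\PP\{E,\ Y\in D\}=\lambda_i\cdot\frac{|D|}{\lambda_i}\cdot\PP\{E,\ \zeta_{\tau_i}>a\}.
\]
So $F$ has density $\PP\{E,\ \zeta_{\tau_i}>a\}$ on $J_i\cap(0,x]$.

It remains to compare this density with $F(u)$ for $u\in J_i\cap(0,x]$. Suppose that $\zeta_{\tau_i}\le a$, whether or not $N$ posts at slot $i$. Let $\ell\le i$ be the last slot up to $i$ at which $N$ posts, or $-1$ if there is none. The next post of $N$ is at slot $j=\tau_\ell$, and monotonicity gives $i<j\le\tau_i<H$. Almost surely $\lambda_j>0$, so $u\le L_j<\zeta_j\le\zeta_{\tau_i}\le a$, and $\Pcal$ meets $(u,a]$. By contraposition, $F(u)\le\PP\{E,\ \zeta_{\tau_i}>a\}$. \qed

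\section{Proof of Lemma~\ref{lem:timetable}}\label{app:timetable}

The expected number of grid points in $(0,L]$ is $L/h=\beta L$. Given $\theta$, each of them triggers a post with probability at most $h$, since $\Pcal$ has mean density one. This proves the bounds on the sessions and the cost.

\xhdr{The window on the budget axis}
Fix $v$ and $t\in[t_j,t_{j+1})$. Let $\kappa$ be the first slot in $I_v(t)$, or $j+1$ if there is none. For $i\le j$,
\begin{equation}\label{eq:kappa}
\{\kappa\le i\}=\{M_v(t_i,t]<k\}\in\Gcal_i .
\end{equation}
Put $x=L_\kappa$, $\bar x=L_{j+1}$ and $d=\bar x-x$. The slots in $I_v(t)$ occupy exactly $(x,\bar x]$, so
\[
g:=f^N_v(t)=\PP\{\Pcal\cap(x,\bar x]\ne\emptyset\}.
\]
Let $a$ be the largest point of $\theta+h\mathbb{Z}$ not exceeding $\bar x$, and let $x-z$ be the largest one not exceeding $x$. Given the feeds, the marks and $\Pcal_0$, each of $z$ and $\bar x-a$ is uniform on $[0,h)$. We write $\EE_\theta$ for this conditional expectation.

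There is a grid point in $(x,\bar x]$ exactly when $a>x$. In that case, the intervals that Algorithm~\ref{alg:timetable} inspects at these grid points partition $(x-z,a]$. Therefore
\begin{equation}\label{eq:visible}
f^{N'}_v(t)=\PP\{a>x,\ \Pcal\cap(x-z,a]\ne\emptyset\}.
\end{equation}
By Eq.~\ref{eq:kappa}, the event $\{\kappa=i'\}$ belongs to $\Gcal_i$ for all $i<i'$, and so for all $i$ with $L_i<L_{i'}$. We may thus fix $\theta$, apply Lemma~\ref{lem:void} with $E=\{\kappa=i'\}$ for each $i'$ with $L_{i'}<a$, and sum. This gives
\begin{equation}\label{eq:split}
f^{N'}_v(t)\ge\EE\big[\II[a>x](1-e^{-z})\big]+\EE\big[e^{-z}\,\II[\Pcal\cap(x,a]\ne\emptyset]\big],
\end{equation}
where $(x,a]$ is empty if $a\le x$. If $\Pcal$ meets $(x,\bar x]$ but not $(x,a]$, then it has a point in $(x,\bar x]$ that is larger than $a$. Since $\EE_\theta[e^{-z}]=(1-e^{-h})/h=\rho_\beta$, Eq.~\ref{eq:split} implies
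\begin{equation}\label{eq:balance}
f^{N'}_v(t)\ge\rho_\beta\,g+\underbrace{\EE\big[\II[a>x](1-e^{-z})\big]}_{\text{1. Gain}}-\underbrace{\EE\Big[\sum_{\zeta\in\Pcal\cap(x,\bar x]}e^{-z}\,\II[a<\zeta]\Big]}_{\text{2. Loss}} .
\end{equation}
We show that the gain covers the loss. Let $\psi(u)=(1-e^{-(h-u)})/h$ for $0\le u\le h$, and $\psi(u)=0$ for $u>h$.

\xhdr{The gain}
We have $a>x$ exactly when $x-z+h\le\bar x$, that is, when $z\ge h-d$. Hence the gain equals
\[
\EE\Big[\frac1h\int_{\max\{h-d,0\}}^h(1-e^{-z'})\,dz'\Big]=\EE\Big[\int_0^d\psi(u)\,du\Big].
\]

\xhdr{The loss}
Consider a point $\zeta=\bar x-u$. If $u\ge h$, then $a<\zeta$ is impossible. Otherwise this event has conditional probability $(h-u)/h$. Among all events with that probability, $e^{-z}$ has the largest integral on $\{z<h-u\}$. In both cases, $\EE_\theta[e^{-z}\II[a<\zeta]]\le\psi(u)$. By Eq.~\ref{eq:kappa}, the variables $X_i$, $\zeta_i$ and $\II[\kappa\le i]$ are independent. So the loss is at most
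\[
\sum_{i\le j}\EE\big[X_i\,\II[\kappa\le i]\,\psi(\bar x-\zeta_i)\big]=\sum_{i\le j}\PP\{\kappa\le i\}\int_{J_i}\psi(\bar x-\zeta)\,d\zeta=\EE\Big[\int_0^d\psi(u)\,du\Big].
\]
Eq.~\ref{eq:balance} now gives $f^{N'}_v(t)\ge\rho_\beta\,g$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\xhdr{Reduction to monotone renewal strategies}
Choose $H$ so that $(1+\beta)\delta C\le\eta/2$. By Eq.~\ref{eq:delay}, there is a slot strategy $N^*$ of cost at most $C$ with $\Vcal_v(N^*)\ge\Vcal_v(N)-\delta C$ for all $v$.

Let $\mathcal K$ be the set of pairs $(\yb,c)$ such that $\yb\le\Vb(\tilde N)$ and $c\ge c(\tilde N)$ for some finite mixture $\tilde N$ of monotone renewal strategies. This set is convex, and we claim that $(\Vb(N^*),C)$ lies in its closure. Otherwise, strict separation gives $(\wb,q)$ with
\[
\wb\cdot\Vb(N^*)-qC>\sup_{(\yb,c)\in\mathcal K}(\wb\cdot\yb-qc).
\]
The supremum is finite only if $\wb\ge0$ and $q\ge0$, and then the inequality contradicts Lemma~\ref{lem:renewal}.

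An arbitrarily small excess over the budget is removed by staying silent with an arbitrarily small probability. Silence is the monotone renewal strategy with all $\tau_i=H$. Hence some finite mixture $\tilde N$ has
\[
c(\tilde N)\le C\qquad\text{and}\qquad\Vcal_v(\tilde N)\ge\Vcal_v(N)-\delta C-\eta/2\quad\text{for all }v.
\]

\xhdr{Part (i)}
Draw a component of $\tilde N$ and apply Algorithm~\ref{alg:timetable} to it. The session times depend only on this draw and on $\theta$. Lemma~\ref{lem:timetable} gives all three bounds. Additional posts never lower visibility, which gives the claim on blind strategies.

\xhdr{Part (ii)}
Fix a component of $\tilde N$, a follower $v$ and a time $t$, and keep the notation of Appendix~\ref{app:timetable}. Neither $d$ nor $g$ depends on $h$. By Eq.~\ref{eq:visible}, $f_v^{N'}(t)\le\PP\{a>x\}=\EE[\min\{1,d/h\}]$. So Lemma~\ref{lem:timetable}, applied with every grid spacing $h$, gives
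\[
\EE[\min\{d,h\}]\ge g\,(1-e^{-h})\qquad\text{for all }h>0 .
\]
Now place an independent Poisson number of posts, with mean $\beta\lambda_i$, at each slot $i$. The probability of being visible to $v$ at $t$ is
\[
\EE[1-e^{-\beta d}]=\int_0^\infty\beta^2e^{-\beta h}\,\EE[\min\{d,h\}]\,dh\ \ge\ g\int_0^\infty\beta^2e^{-\beta h}(1-e^{-h})\,dh=\frac{\beta}{1+\beta}\,g .
\]
Postponing these posts by independent uniform times in $[0,\delta)$ yields a Poisson strategy with intensity $\beta\lambda_i/\delta$ on $[t_i,t_{i+1})$. Averaged over the components, its cost is at most $\beta C$, and the postponement loses at most $\delta\beta C$. Finally, Eq.~\ref{eq:poisson} is concave in the intensity. So the single Poisson strategy with the averaged intensity is at least as visible as the mixture. The additive errors total at most $(1+\beta)\delta C+\eta/2\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

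\xhdr{The instance}
Let $T>1$, and divide $[0,T)$ into $n$ periods of equal length. All followers share one source of rate one. In addition, follower $v$ has a private source, which is active only during the first half of period $v$, with constant rate and total mean $\alpha$. Her significance is the indicator of the second half of period $v$.

Let $N$ post at each story of the shared source, so that $C=T$. At a time $t$ in the second half of period $v$, it is visible to $v$ if the shared source has posted at least once and her private source has posted fewer than $k$ times. Since $1-e^{-t}$ is increasing,
\begin{equation}\label{eq:lower}
\sum_v\Vcal_v(N)\ge\frac{Q(\alpha)}2\int_0^T(1-e^{-t})\,dt\ge\frac{Q(\alpha)}2\,(T-1),
\end{equation}
where $Q(x)=e^{-x}\sum_{j<k}x^j/j!$.

\xhdr{Session strategies}
Let $N'$ have at most $\beta T$ sessions in expectation. Let $A(t)$ be the time since its last session, with $A(t)=\infty$ before the first. The event $\{\sigma_i\le t<\sigma_{i+1}\}$ is known at the stopping time $\sigma_i$. On this event, visibility to $v$ at $t$ requires $M_v(\sigma_i,t]<k$. So the strong Markov property gives
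\[
f_v^{N'}(t)\le\EE\Big[\II[A(t)<\infty]\;Q\Big(\int_{t-A(t)}^t\mu_v\Big)\Big].
\]
We multiply by $s_v(t)$, integrate and sum over $v$. The periods that contain a session contribute at most $\beta T\cdot T/(2n)$ in expectation.

In the second half of a period without a session, the argument of $Q$ is $\alpha+A(t)$. Splitting according to whether a Poisson variable of mean $A$ is zero, we get
\[
Q(\alpha+A)\le e^{-A}Q(\alpha)+e^{-\alpha}\sum_{j<k-1}\frac{\alpha^j}{j!}\le Q(\alpha)\Big(e^{-A}+\frac{k-1}{\alpha}\Big).
\]
On such a period $e^{-A(t)}$ is nonincreasing, so the second half carries at most half of its integral. Writing $\bar F=\frac1T\,\EE\int_0^Te^{-A(t)}dt$ and using Eq.~\ref{eq:lower}, we obtain
\begin{equation}\label{eq:ratio}
\frac{\sum_v\Vcal_v(N')}{\sum_v\Vcal_v(N)}\le\frac T{T-1}\Big(\bar F+\frac{k-1}\alpha+\frac{\beta T}{n\,Q(\alpha)}\Big).
\end{equation}
Choose $T$ and $\alpha$ large, and then $n$ large. The right-hand side of Eq.~\ref{eq:ratio} is then at most $\bar F+\eta$ for all $\bar F\in[0,1]$. It remains to bound $\bar F$.

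\xhdr{Part (i)}
Let $d_i$ be the time from session $i$ to the next session, or to $T$ for the last one, and let $h=1/\beta$. By concavity, $1-e^{-d}\le(1-e^{-h}-he^{-h})+e^{-h}d$, where both coefficients are nonnegative. Hence
\[
T\bar F=\EE\sum_i(1-e^{-d_i})\le\beta T(1-e^{-h}-he^{-h})+Te^{-h}=T\rho_\beta .
\]

\xhdr{Part (ii)}
A Poisson strategy with intensity $\lambda$ is a session strategy whose sessions are its posts. For it,
\[
F(t):=\EE[e^{-A(t)}]=\int_0^t\lambda(u)\,e^{-\int_u^t(1+\lambda)}\,du
\]
satisfies $F(0)=0$, $F<1$ and $F'=\lambda(1-F)-F$ almost everywhere. Dividing by $1-F$, integrating and using Jensen's inequality gives
\[
\beta T\ge\int_0^T\lambda=-\log(1-F(T))+\int_0^T\frac{F}{1-F}\ge\frac{T\bar F}{1-\bar F}.
\]
Thus $\bar F\le\beta/(1+\beta)$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We prove the guarantees with $1-6\eps$ in place of $1-\eps$, which suffices after rescaling $\eps$. ``Polynomial'' means polynomial in $Z/\eps$, with an absolute exponent.

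\xhdr{A baseline}
Let $N_0$ post once, at a uniform time, with probability $\min\{1,C\}\ge1/Z$. Each follower $v$ has a piece of length at least $1/Z$ on which $s_v\ge1/Z$, and $\mu_v\le Z^2$ everywhere. Take $t$ in the second half of that piece. If the post is made, it falls in $[t-\frac1{2Z^2},t]$ with probability $\frac1{2Z^2}$, and it is then still on top at $t$ with probability at least $e^{-1/2}>\frac12$. Hence
\[
\Vcal_v(N_0)\ge b:=\frac1{8Z^5}\qquad\text{for all }v.
\]
If $U(1,\dots,1)=0$ there is nothing to prove, so we normalize $U(1,\dots,1)=1$. Then $\OPT\ge\OPT_{\rm blind}\ge b$.

Take a polynomial $H\ge C/(\eps b)$ that is a multiple of the number of pieces. Given any strategy $N$ of cost at most $C$, mix it with $N_0$, giving $N_0$ weight $\eps$, and round up to the slots. By Eq.~\ref{eq:delay}, we get a slot strategy $N^*$, blind if $N$ is blind, with
\begin{equation}\label{eq:slot}
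c(N^*)\le C\qquad\text{and}\qquad\Vb(N^*)\ge(1-\eps)\Vb(N).
\end{equation}
On $[0,1]^n$, define $\tilde U(\yb)=U((1-\eps)\yb+\eps b\mathbf 1)$. This function is concave and nondecreasing, and $(1-\eps)U\le\tilde U\le1$. Mixing any strategy $N$ with $N_0$ as above gives utility at least $\tilde U(\Vb(N))$.

Let $\mathbf p$ be a supergradient of $U$ at $\mathbf x\in[\eps b,1]^n$. Then $\mathbf p\ge0$ by monotonicity, and $0\le U(0)\le1-\mathbf p\cdot\mathbf x$. So at every point of $[0,1]^n$ the oracle yields a supergradient of $\tilde U$ in $[0,\omega]^n$, where $\omega=1/(\eps b)$.

We use the following bound~\cite{zinkevich}. Run projected online gradient descent for $R$ rounds on a compact convex set of diameter at most $D$. If the losses are convex with subgradients of norm at most $\Gamma$, and the step is $D/(\Gamma\sqrt R)$, then the average loss exceeds that of any fixed point by at most $D\Gamma/\sqrt R$. This holds for every sequence of losses, and symmetrically for ascent on concave gains.

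\xhdr{Part (i)}
The coefficients in Eq.~\ref{eq:finite} are integrals of polynomials times exponentials, so they are computable in polynomial time. For each $v$ they sum to at most one. Hence $\tilde U(\Phi_1,\dots,\Phi_n)$ is concave, with polynomially bounded supergradients, on $\{x\ge0:\sum_ix_i\le C\}$. Averaging polynomially many iterates of projected ascent maximizes it up to $\eps b$.

Round this plan by Theorem~\ref{thm:concave}(ii) and mix the result with $N_0$. By Theorem~\ref{thm:concave} and Eq.~\ref{eq:slot}, the utility is at least $(1-\eps)^2\OPT_{\rm blind}-\eps b\ge(1-3\eps)\OPT_{\rm blind}$. Finally, round the plan of this mixture once more. This lowers no visibility and leaves at most $\lceil C\rceil$ posts.

\xhdr{Part (ii), short lists}
Put $\beta=1/\eps$, $m=2\lceil\beta\log(1/\eps)\rceil$ and $C'=(1+\eps)C$. A \emph{list strategy} is a slot strategy that, at the start and after each post, names a nonempty list of at most $m$ later indices in $\{0,\dots,H\}$ and makes its next post at one of them. As before, $H$ means no further post.

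We claim that, for each monotone renewal strategy $N$, some list strategy has visibility at least $\rho_\beta\Vb(N)$ and cost at most $(1+\eps)c(N)$. Run Algorithm~\ref{alg:timetable}, and group its grid points into consecutive blocks of $m/2$, the last of which may be incomplete. If no point of a complete block triggers a post, post at the last point of that block. Given $\theta$, this has probability at most $e^{-mh/2}\le\eps$, by Lemma~\ref{lem:void} with $x=a$ and the sure event $E$. The expected number of complete blocks is at most $2\beta L/m\le L$, so the extra cost is at most $\eps L$.

Any $m$ consecutive grid points contain a complete block. So, at the start or after a post, we can name the slots of the first $m$ grid points that lie in later slots, adding $H$ if there are fewer than $m$. Together with Lemma~\ref{lem:timetable}, this proves the claim.

For $\wb\ge0$ and $q\ge0$, call $\wb\cdot\Vb(N)-q\,c(N)$ the \emph{payoff} of $N$. With the rewards of Eq.~\ref{eq:reward}, define $G(H)=0$ and, for $-1\le\ell<H$,
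\begin{equation}\label{eq:G}
G(\ell)=\max_{\mathcal J}\ \sup_{\tau\in\mathcal J}\ \EE\Big[\sum_{j=\max\{\ell,0\}}^{\tau-1}r_j(\ell)-q\,\II[\tau<H]+G(\tau)\Big].
\end{equation}
Here $\mathcal J\subseteq\{\ell+1,\dots,H\}$ ranges over lists, and $\tau$ over $\mathcal J$-valued stopping times of the feeds after slot $\max\{\ell,0\}$. By backward induction and independence of increments, $G(-1)$ is the optimal payoff of a list strategy.

Let $N^*$ be as in Eq.~\ref{eq:slot}, and put $\yb^*=\rho_\beta\Vb(N^*)$. Apply Lemma~\ref{lem:renewal} with weights $\rho_\beta\wb$ and price $(1+\eps)q$, and then the claim. This gives
\begin{equation}\label{eq:Glower}
G(-1)\ge\wb\cdot\yb^*-qC'.
\end{equation}

\xhdr{Part (ii), nested simulation}
Put $\eta=\eps b/3$ and $q_{\max}=2/(\eps C)$, and let $(\wb,q)\in[0,\omega]^n\times[0,q_{\max}]$. We construct a strategy with payoff at least $G(-1)-\eta$. Set $K=n\omega+(H+1)q_{\max}$ and $\gamma=\eta/(3H+3+2K)$.

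Consider a stopping problem with at most $m$ stages and rewards in $[-K,K]$. To estimate an optimal continuation value, simulate $B$ independent continuations of the feeds up to the next stage. For each one, take the larger of the reward and a recursive estimate, or just the reward at the last stage, and average the results. The maximum is $1$-Lipschitz, so by Minkowski's inequality each level adds at most $K/\sqrt B$ to the root mean square error. The total is at most $mK/\sqrt B$, also for the value of the whole problem.

To execute, stop as soon as the reward is at least a fresh estimate of the continuation value. A wrong decision lowers the optimal value to go by at most the error of that estimate. So this rule is suboptimal by at most $m^2K/\sqrt B$. With the polynomial choice $B=\lceil(2m^2K/\gamma)^2\rceil$, the rule is $\gamma$-optimal, and by Chebyshev's inequality each estimate is $\gamma$-accurate with probability at least $3/4$.

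Now compute estimates $\hat G(\ell)$ for $\ell=H-1,\dots,-1$, starting from $\hat G(H)=0$. For each list, estimate the supremum in Eq.~\ref{eq:G}, with $\hat G$ in place of $G$, by the median of $O(m\log(H/\gamma))$ independent estimates. Let $\hat G(\ell)$ be the largest result, and record the corresponding list. Estimates lie within the range of the rewards. By induction, $-q(H-\ell)\le\hat G(\ell)\le n\omega(1-t_{\max\{\ell,0\}})$, and all rewards stay in $[-K,K]$.

There are at most $(H+1)^{m+1}$ pairs $(\ell,\mathcal J)$, so with probability at least $1-\gamma$ all medians are $\gamma$-accurate. On this event, induction gives $|\hat G(\ell)-G(\ell)|\le(H-\ell)\gamma$. It also shows that following the recorded lists with the rule above earns at least $\hat G(\ell)-2(H-\ell)\gamma$ from slot $\ell$ on. The expected payoff is thus at least
\[
G(-1)-3(H+1)\gamma-2K\gamma=G(-1)-\eta .
\]
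Simulating a continuation and evaluating its reward takes expected polynomial time. So constructing and executing this strategy take expected time $(Z/\eps)^{O(m)}$.

\xhdr{Part (ii), the outer loop}
We maintain $\yb_\nu\in[0,1]^n$ and $(\wb_\nu,q_\nu)\in[0,\omega]^n\times[0,q_{\max}]$. In round $\nu=1,\dots,R$:
\begin{enumerate}
\item Construct the strategy $N_\nu$ above for $(\wb_\nu,q_\nu)$. Run it once on freshly simulated feeds, and record the realized visibilities $\hat{\mathbf v}_\nu\in[0,1]^n$ and the number of posts $\hat c_\nu\le H$.
\item Update $\yb_\nu$ by a projected ascent step on $\yb\mapsto\tilde U(\yb)-\wb_\nu\cdot\yb$.
\item Update $(\wb_\nu,q_\nu)$ by a projected descent step on $(\wb,q)\mapsto\wb\cdot(\hat{\mathbf v}_\nu-\yb_\nu)-q(\hat c_\nu-C')$.
\end{enumerate}
All diameters and gradients are polynomially bounded, so a polynomial $R$ makes both average regrets at most $\eta$. For every fixed $(\wb,q)$ in the box, the two regret bounds give
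\begin{align*}
&\frac1R\sum_\nu\big[\tilde U(\yb_\nu)+\wb\cdot(\hat{\mathbf v}_\nu-\yb_\nu)-q(\hat c_\nu-C')\big]\\
&\qquad\ge\tilde U(\yb^*)+\frac1R\sum_\nu\big[\wb_\nu\cdot(\hat{\mathbf v}_\nu-\yb^*)-q_\nu(\hat c_\nu-C')\big]-2\eta .
\end{align*}
By Eq.~\ref{eq:Glower} and the payoff guarantee, each bracket on the right has expectation at least $-\eta$.

Let $\bar N$ be the strategy that runs this loop and then follows a uniformly chosen $N_\nu$ on the real feeds. Let $\bar\yb=\frac1R\sum_\nu\EE[\yb_\nu]$. Taking expectations and using concavity, we get
\[
\tilde U(\bar\yb)+\wb\cdot(\Vb(\bar N)-\bar\yb)-q\,(c(\bar N)-C')\ge\tilde U(\yb^*)-3\eta .
\]
Choose $w_v=\omega\,\II[\Vcal_v(\bar N)<\bar y_v]$. Since $\tilde U$ has a supergradient in $[0,\omega]^n$ at $\Vb(\bar N)$, the first two terms sum to at most $\tilde U(\Vb(\bar N))\le1$. The choices $q=0$ and $q=q_{\max}$ then give
\[
\tilde U(\Vb(\bar N))\ge\tilde U(\yb^*)-\eps b\qquad\text{and}\qquad c(\bar N)\le C'+\frac{2}{q_{\max}}=(1+2\eps)C .
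\]
The final strategy follows $\bar N$ with probability $\frac{1-\eps}{1+2\eps}$, follows $N_0$ with probability $\eps$, and is silent otherwise. Its cost is at most $C$. By Eq.~\ref{eq:slot}, its utility is at least
\[
\tilde U\Big(\frac{\Vb(\bar N)}{1+2\eps}\Big)\ge\frac{\tilde U(\yb^*)-\eps b}{1+2\eps}\ge\frac{(1-\eps)^2\rho_\beta\,U(\Vb(N))-\eps b}{1+2\eps}.
\]
Here $N$ is an arbitrary strategy of cost at most $C$, on which the algorithm does not depend. Take the supremum over $N$. Since $\rho_\beta\ge1-\eps/2$ and $b\le\OPT$, the utility is at least $(1-6\eps)\OPT$. \qed

\end{document}
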